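\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{An Elementary Proof of the Throughput and Evacuation Time Guarantees of Node-based Service-Balanced Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
This paper revisits the Node-based Service-Balanced (NSB) algorithm of Sang, Gupta, and Ji, which schedules single-hop traffic on unit-capacity links under one-hop interference. They showed that NSB evacuates a network without arrivals within $3/2$ times the minimum time, and that it is rate stable inside $2/3$ of the optimal throughput region when the arrivals obey a strong law of large numbers. They also showed that it is optimal in both senses on bipartite graphs. Their analysis uses graph-factor theory and fluid limits. We give a short proof of all these results that uses neither, and whose only outside ingredient is Hall's theorem. It rests on one fact: when the largest workload is large compared with the recent arrivals, NSB does not miss a heavy node for a second time in a three-slot frame. The proof also gives an explicit backlog bound for arrivals of bounded burstiness and rate at most $2/3$ per node, and it applies unchanged to the lower-complexity variant LC-NSB.
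\end{abstract}}

\maketitle

\section{Introduction}\label{sec:intro}

A link scheduler in a wireless network must repeatedly choose links that can transmit together. Under one-hop interference, each such choice is a matching. Two natural measures of a scheduler are its \emph{throughput}, when packets keep arriving, and its \emph{evacuation time}, when they do not. Maximum weighted matching on the link queues is throughput-optimal \cite{te92}, but it can take nearly twice the minimum time to evacuate a network \cite{gss09}. Minimizing the evacuation time amounts to edge coloring a multigraph, which is NP-hard \cite{holyer81}.

Putting the weights on the nodes helps to reconcile the two goals. For bipartite graphs, Gupta, Sanghavi, and Shroff \cite{gss09} obtained a class of node-based policies that are optimal for both. Their tools are Hall's theorem, alternating paths, and a fluid model with the largest node workload as Lyapunov function. For general graphs, Ji and Wu \cite{jw15} showed that Maximum Vertex-weighted Matching (MVM) has an approximation ratio of at most $3/2$ for the evacuation time. Sang, Gupta, and Ji \cite{sgj} then introduced the Node-based Service-Balanced (NSB) algorithm and proved that it combines this ratio with an efficiency ratio of at least $2/3$ for the throughput.

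The analysis in \cite{sgj} is the only one of NSB that we know. It treats the two metrics by separate arguments. The evacuation bound depends on a matching theorem of Anstee and Griggs \cite{ag96}. The throughput bound depends on Anstee's $(g,f)$-factor theorem \cite{anstee90} and on the fluid stability criterion of Dai and Prabhakar \cite{dp00}, and it moves back and forth between the fluid limit and the original system.

Our aim is to prove the same theorems, for the same algorithms and under no additional assumption, by elementary means. There are three simplifications.

First, we prove a single service guarantee (Proposition~\ref{pro:key}) and use it for both metrics. As observed in \cite{sgj}, the nodes missed in one time-slot form an independent set. The nodes missed in either of two time-slots therefore induce a bipartite graph, with no need to examine odd cycles.

Second, we replace the two matching theorems by a degree count and Hall's theorem (Lemma~\ref{lem:cover}). The count works slightly below the threshold that defines a heavy node, and this margin absorbs new arrivals.

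Third, since the service guarantee holds in the original system, we need no fluid limit. We follow the node that attains the peak workload back to the last time its workload was low. This gives a deterministic backlog bound (Proposition~\ref{pro:peak}), and rate stability follows.

\begin{table}[t]
\centering
\footnotesize
\begin{tabular}{|p{1.9cm}|p{3.0cm}|p{2.4cm}|}\hline
Step & Proof in \cite{sgj} & This paper\\ \hline
Matching the heavy nodes & Theorems of \cite{ag96} and \cite{anstee90} & Hall's theorem\\ \hline
Service within a frame & Two arguments, each in two steps & One argument\\ \hline
Rate stability & Fluid limits, Lyapunov drift, criterion of \cite{dp00} & One inequality for the peak workload\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:com}
\end{table}

Table~\ref{tab:com} compares the two proofs. Section~\ref{sec:model} fixes the model. Section~\ref{sec:nsb} treats NSB, and Section~\ref{sec:lc} treats its lower-complexity variant. Section~\ref{sec:con} concludes, and Section~\ref{sec:proofs} proves the two lemmas and the two propositions.

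\section{System Model}\label{sec:model}

We use the model of \cite{sgj}. The network is a loopless undirected graph $G=(V,E)$ with $n\ge2$ nodes. In each time-slot $k=0,1,\dots$, the scheduler selects a matching of links with nonempty queues, and one packet leaves the network from each selected link. A node is \emph{matched} if a selected link touches it, and \emph{missed} otherwise. A matching \emph{covers} a set of nodes if it matches all of them.

Let $A_l(k)$ and $D_l(k)$ count the arrivals and departures at link $l$ through slot $k$, with $A_l(0)=D_l(-1)=0$. The initial queue $Q_l(0)$ is finite, and the queue seen by the scheduler in slot $k$ is
\begin{equation}\label{eq:queue}
Q_l(k)=Q_l(0)+A_l(k)-D_l(k-1).
\end{equation}
For the throughput results we assume that, with probability one,
\begin{equation}\label{eq:slln}
A_l(k)/k\to\lambda_l\quad\text{for every } l\in E.
\end{equation}
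For a node $i$, the symbols $A_i$, $D_i$, $Q_i$, and $\lambda_i$ denote sums over the links touching $i$. We call $Q_i(k)$ the \emph{workload} of $i$ and put $\Delta(k)=\max_i Q_i(k)$. It is convenient to view each waiting packet as an edge of a multigraph on $V$, so that workloads are degrees.

\begin{definition}
The network is \emph{rate stable} at $\lambda$ if, for all arrivals satisfying \eqref{eq:slln}, we have $D_l(k)/k\to\lambda_l$ for every link $l$ with probability one.
\end{definition}

The optimal throughput region $\Lambda^*$ consists of the vectors $\lambda$ at which some algorithm makes the network rate stable. An algorithm has \emph{efficiency ratio} at least $\gamma$ if it does so at every $\lambda$ strictly inside $\gamma\Lambda^*$. Without arrivals, the \emph{evacuation time} is the number of slots needed to empty the network. Let $\mathcal X'$ be its minimum over all algorithms. An algorithm has \emph{approximation ratio} at most $\eta$ if it always finishes within $\eta\mathcal X'$ slots. In either metric, ratio $1$ is called optimal. A node handles at most one packet per slot, so
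\begin{equation}\label{eq:trivial}
\mathcal X'\ge\Delta(0),\qquad \max_{i\in V}\lambda_i\le1\ \text{ for all }\lambda\in\Lambda^*.
\end{equation}

\section{Node-based Service-Balanced Algorithm}\label{sec:nsb}

We recall NSB and state two facts about matchings. We then derive the guarantees for evacuation time, for throughput, and for bipartite graphs. Theorems~\ref{thm:et}--\ref{thm:lc} below contain the theorems with the same numbers in \cite{sgj}.

\subsection{Algorithm}

Fix $\alpha\in[(n-1)/n,1)$. The default in \cite{sgj} is $\alpha=(n-1)/n$. In slot $k$, node $i$ is \emph{critical} if $Q_i(k)=\Delta(k)$ and \emph{heavy} if $Q_i(k)\ge\alpha\Delta(k)$. A \emph{frame} is a set of slots $\{p,p+1,p+2\}$ with $p$ divisible by $3$. Let $R_i(k)$ be $1$ if $i$ is matched in slot $k$ and $0$ otherwise, with $R_i(-1)=0$, and let
\[
U_i(k)=\begin{cases}
R_i(k-1)R_i(k-2)&\text{if }k\equiv2\pmod 3,\\
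R_i(k-1)&\text{otherwise.}
\end{cases}
\]
We call $i$ \emph{urgent} in slot $k$ if it is heavy and $U_i(k)=0$. In the second and third slots of a frame, the urgent nodes are thus the heavy nodes that were missed earlier in that frame. NSB uses the weights
\[
w_i(k)=\begin{cases}
2Q_i(k)&\text{if $i$ is urgent},\\
Q_i(k)&\text{otherwise.}
\end{cases}
\]
It selects an MVM of the nonempty links, that is, a matching whose matched nodes have the largest total weight. Ties are broken arbitrarily.

We use only three properties of these weights, valid whenever $\Delta(k)>0$:
\begin{itemize}
\item[] (W1) Weights are nonnegative, and nodes with positive workload have positive weight.
\item[] (W2) Every urgent node has strictly larger weight than every non-urgent node.
\item[] (W3) Every heavy node has strictly larger weight than every non-heavy node.
\end{itemize}
Properties (W1) and (W3) are immediate. For (W2), a non-urgent node has weight at most $\Delta(k)$. An urgent node has weight at least $2\alpha\Delta(k)>\Delta(k)$ if $n\ge3$. If $n=2$, both workloads equal $\Delta(k)$, so an urgent node has weight $2\Delta(k)$.

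The first lemma is known. It is a form of \cite[Lemma~6]{sm84}, and Section~\ref{sec:pf-swap} gives the standard alternating-path proof (see also \cite{gss09}).

\begin{lemma}\label{lem:swap}
In a graph with nonnegative node weights, let $Z$ be a set of nodes whose weights are positive and strictly exceed all weights outside $Z$. If some matching covers $Z$, then every MVM covers $Z$.
\end{lemma}

The second lemma is, for loopless multigraphs, \cite[Lemma~4]{sgj} with the threshold $(n-1)/n$ slightly lowered. The case of nodes of maximum degree is due to Anstee and Griggs \cite{ag96}. The proof is in Section~\ref{sec:pf-cover}.

\begin{lemma}\label{lem:cover}
Let $F$ be a loopless multigraph on $n\ge2$ nodes with all degrees at most $\Delta$, where $\Delta>0$. Let $Z$ be a set of nodes, each of degree greater than $\bigl(1-\frac1{n-1}\bigr)\Delta$, that induces a bipartite subgraph. Then some matching of $F$ covers $Z$.
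\end{lemma}

\subsection{Evacuation Time Performance}

\begin{theorem}\label{thm:et}
Without arrivals, NSB empties the network within $\lfloor3\Delta(0)/2\rfloor$ slots. Hence its approximation ratio is at most $3/2$.
\end{theorem}

The theorem follows from the next proposition, proved in Section~\ref{sec:pf-key}. We allow arrivals in its statement so that it also serves for the throughput.

\begin{proposition}\label{pro:key}
Let a frame start in slot $p$, and let $k\in\{p+1,p+2\}$. Suppose that $A_i(k)-A_i(p)\le b$ for every node $i$, and that $\Delta(k)>n^2b$. Then, in slot $k$, NSB matches every node that is heavy in slot $k$ and was missed earlier in the frame.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:et}]
Workloads never increase, and Proposition~\ref{pro:key} applies with $b=0$ while the network is nonempty. Let a frame start in slot $p$ with $\Delta(p)=d\ge2$.

A node with $Q_i(p+2)=d$ would have been missed in slot $p$, and missed again in slot $p+1$ while critical. The proposition forbids this, so $\Delta(p+2)\le d-1$. A node with $Q_i(p+3)=d-1$ would now have been missed in slot $p+2$ while critical. It would also have been missed in slot $p$ or $p+1$, since $Q_i(p)\le d$. This too is forbidden, so $\Delta(p+3)\le d-2$.

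If instead $\Delta(p)=1$, the remaining packets form a matching, and by (W1) they all leave in slot $p$. Induction gives the bound $\lfloor3\Delta(0)/2\rfloor$, and \eqref{eq:trivial} gives the ratio.
\end{proof}

\subsection{Throughput Performance}

\begin{theorem}\label{thm:tp}
Under NSB, the network is rate stable whenever $\lambda_i\le2/3$ for every node $i$. Hence the efficiency ratio of NSB is at least $2/3$.
\end{theorem}

We deduce this from a deterministic bound, proved in Section~\ref{sec:pf-peak}. Its hypothesis is a burstiness constraint in the sense of Cruz \cite{cruz91}, imposed up to a finite horizon.

\begin{proposition}\label{pro:peak}
Let $K\ge0$ and $\sigma\ge0$, and put $b=\sigma+2$. Suppose that
\begin{equation}\label{eq:burst}
A_i(t)-A_i(s)\le\tfrac23(t-s)+\sigma
\end{equation}
for all nodes $i$ and all slots $0\le s\le t\le K$. Then, under NSB,
\begin{equation}\label{eq:peak}
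\max_{k\le K}\Delta(k)\le\max\Bigl\{\Delta(0)+b,\ (n^2+1)b,\ \frac{b}{1-\alpha}\Bigr\}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:tp}]
Fix a sample path on which \eqref{eq:slln} holds. Since $\lambda_i\le2/3$, condition \eqref{eq:burst} holds for each $K$ with
\[
\sigma=\sigma_K=2\max_{i\in V}\max_{0\le k\le K}|A_i(k)-\lambda_ik|.
\]
For every $\epsilon>0$, \eqref{eq:slln} gives a constant $C$ such that $|A_i(k)-\lambda_ik|\le\epsilon k+C$ for all $i$ and $k$. Thus $\sigma_K=o(K)$, and \eqref{eq:peak} yields $Q_l(K)\le\Delta(K)=o(K)$ for every link $l$. Dividing \eqref{eq:queue} by $k$ now shows that $D_l(k)/k\to\lambda_l$. The ratio follows from \eqref{eq:trivial}.
\end{proof}

\emph{Remark:} In \cite{sgj}, the fluid limit supplies a fixed set of nodes whose workloads stay above all others over a long interval. Proposition~\ref{pro:key} needs no such separation, because it covers all urgent nodes, however that set changes from slot to slot. We also need no strictly negative drift, so the boundary case $\lambda_i=2/3$ is included.

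\subsection{Optimality in Bipartite Graphs}

\begin{theorem}\label{thm:bip}
Let $G$ be bipartite. Without arrivals, NSB empties the network in $\Delta(0)$ slots. With arrivals, it makes the network rate stable whenever $\lambda_i\le1$ for every node $i$. Hence NSB is optimal for both metrics.
\end{theorem}

\begin{proof}
In a slot with $\Delta(k)>0$, apply Lemma~\ref{lem:cover} to the multigraph of waiting packets, with $\Delta=\Delta(k)$ and $Z$ the set of heavy nodes. By (W1), (W3), and Lemma~\ref{lem:swap}, NSB matches every heavy node. Without arrivals, $\Delta(k)$ therefore drops by one in each slot until it is zero.

With arrivals, the same fact gives Proposition~\ref{pro:peak} with $1$ in place of $2/3$, as shown at the end of Section~\ref{sec:pf-peak}. The proof of Theorem~\ref{thm:tp} then applies for $\lambda_i\le1$. Optimality follows from \eqref{eq:trivial}.
\end{proof}

\section{A Lower-Complexity NSB Algorithm}\label{sec:lc}

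The LC-NSB algorithm of \cite{sgj} selects an MVM for the bounded weights
\[
w_i(k)=\begin{cases}
5-2U_i(k)&\text{if $i$ is critical},\\
4-2U_i(k)&\text{if $i$ is heavy but not critical},\\
1&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:lc}
Theorems~\ref{thm:et}--\ref{thm:bip} and Propositions~\ref{pro:key} and~\ref{pro:peak} hold with LC-NSB in place of NSB.
\end{theorem}

\begin{proof}
Urgent nodes have weight $4$ or $5$, the other heavy nodes have weight $2$ or $3$, and the rest have weight $1$. So (W1)--(W3) hold, and our proofs use nothing else about the weights.
\end{proof}

\section{Conclusion}\label{sec:con}

We derived the evacuation time and throughput guarantees of NSB and LC-NSB from Hall's theorem and sample-path counting. The argument applies to any MVM scheduler whose weights satisfy (W1)--(W3). Plain MVM, with weights $Q_i(k)$, does not satisfy (W2), so the argument does not settle the question raised in \cite{sgj} about its throughput in general graphs.

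\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:swap}}\label{sec:pf-swap}

\begin{proof}
Let $M'$ cover $Z$, and suppose that an MVM $M$ misses some $v\in Z$. In the symmetric difference of $M$ and $M'$, the component of $v$ is an alternating path from $v$ to another node $u$. Switch $M$ along this path. Then $v$ becomes matched, and only $u$ can become unmatched. If it does, then $M'$ misses $u$, so $u\notin Z$ and $w_u<w_v$. In either case the weight strictly increases, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}\label{sec:pf-cover}

Hall's theorem \cite{hall35} says that a finite family of finite sets has distinct representatives if, for every $r$, any $r$ members of the family together contain at least $r$ elements. We apply it to the neighborhoods of the nodes of $Z$. Reading the representatives as arcs is a classical device from the theory of 2-matchings; see Tutte \cite{tutte53}.

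\begin{proof}
For $X\subseteq Z$, let $N(X)$ be the set of all nodes with a neighbor in $X$. It may intersect $X$. Each edge-end in $X$ has its opposite end in $N(X)$. So, for $1\le|X|\le n-1$,
\[
\Delta|N(X)|\ge\sum_{x\in X}\deg_F(x)>\Delta|X|-\frac{\Delta|X|}{n-1}\ge\Delta(|X|-1),
\]
and thus $|N(X)|\ge|X|$. If $|X|=n$, then every node has positive degree and $N(X)=X$. Hall's theorem therefore gives an injective map $f$ that sends each $z\in Z$ to a neighbor of $z$.

The arcs $z\to f(z)$ form node-disjoint directed paths and cycles. Each cycle lies in $Z$, so it has even length (possibly two), and alternate arcs cover it. On each path take the first, third, fifth, \dots\ arcs. They cover all its nodes except possibly the last, which has no outgoing arc and so is not in $Z$. The chosen arcs give a matching that covers $Z$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:key}}\label{sec:pf-key}

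\begin{proof}
Put $\Delta=\Delta(k)$, and let $Z$ be the set of urgent nodes in slot $k$. Let $F$ be the multigraph on $V$ formed by the packets waiting in slot $k$ that were already waiting in slot $p$. All degrees in $F$ are at most $\Delta$, and each node of $Z$ has degree at least
\[
\alpha\Delta-b>\Bigl(1-\frac1n-\frac1{n^2}\Bigr)\Delta>\Bigl(1-\frac1{n-1}\Bigr)\Delta .
\]

For $p\le j<k$, the nodes missed in slot $j$ are independent in $F$. Indeed, an edge of $F$ between two of them was available in slot $j$, and by (W1) adding it would have increased the weight of the schedule. There are at most two such slots $j$, and every node of $Z$ was missed in one of them. So $Z$ is a union of at most two independent sets and induces a bipartite subgraph of $F$.

By Lemma~\ref{lem:cover}, some matching of waiting packets covers $Z$. By (W1), (W2), and Lemma~\ref{lem:swap}, so does the schedule of slot $k$.
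\end{proof}

\subsection{Proof of Proposition~\ref{pro:peak}}\label{sec:pf-peak}

\begin{proof}
Let $B=\max_{k\le K}\Delta(k)$, and choose a node $i$ and a slot $t\le K$ with $Q_i(t)=B$. Put
\[
\theta=\max\{\Delta(0),\ n^2b,\ \alpha B\}.
\]
It suffices to show that $B\le\theta+b$, since the three possible values of $\theta$ then give the three terms of \eqref{eq:peak}.

Let $s\le t$ be the last slot with $Q_i(s)\le\theta$. It exists because $Q_i(0)\le\theta$. In every slot $k$ with $s<k<t$, we have $Q_i(k)>\theta$, so $i$ is heavy and $\Delta(k)>n^2b$. By \eqref{eq:burst}, no node receives more than $b$ packets in two consecutive slots up to $K$. Proposition~\ref{pro:key} therefore shows that, among the slots $s,\dots,t-1$, node $i$ is missed at most once per frame. These slots meet at most $(t-s)/3+2$ frames, so $i$ is matched in at least $\frac23(t-s)-2$ of them. By \eqref{eq:queue} and \eqref{eq:burst},
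\begin{equation}\label{eq:final}
B\le\theta+\bigl[\tfrac23(t-s)+\sigma\bigr]-\bigl[\tfrac23(t-s)-2\bigr]=\theta+b.
\end{equation}

Finally, consider the setting of Theorem~\ref{thm:bip}, where every heavy node of a nonempty network is matched, and suppose that \eqref{eq:burst} holds with $1$ in place of $2/3$. Then $i$ is matched in every slot $k$ with $s<k<t$, hence at least $t-s-1$ times. So \eqref{eq:final} holds with $1$ in place of $2/3$, and \eqref{eq:peak} follows again.
\end{proof}

\end{document}
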